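# Almost Sure Super-efficiency and the Iterated Logarithm for Log-Scale Shrinkage Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-$t$ prior of Schmidt and Makalic reduces the cumulative Kullback–Leibler risk at a zero coefficient to order $\log\log n$. We determine how much of this super-efficiency can hold along a single sample path. The observations are normal with known variance and true mean zero. The prior is any distribution on $\mathbb R^d$ that does not change with $n$ and has the origin in its support. We prove that $\sqrt n$ times the posterior mean either tends to zero almost surely or is almost surely unbounded. It tends to zero exactly when the prior has an atom at the origin and the masses $p_k$ of the dyadic shells around the origin satisfy $\sum_k p_k\sqrt{\log(e/p_k)}<\infty$. Thus no continuous prior is almost surely super-efficient, and a point mass is not always enough.

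In one dimension, every log-scale prior with a positive unimodal density obeys the same law of the iterated logarithm as least squares, while other normal scale mixtures can diverge arbitrarily slowly. For the log-$t$ prior with $\alpha$ degrees of freedom and fixed hyperparameters, the probability that the usual thresholding rule never selects a zero coefficient between sample sizes $N$ and $N^c$, $c>1$, tends to $c^{-\alpha}$.

## 1 Introduction

Consider the multiple means problem with replication, in which
$$
y_1,y_2,\ldots\mid\beta\ \sim\ N_d(\beta,I)
$$
independently, and write $\hat\beta_n$ for the posterior mean after $n$ observations. A global-local prior (Polson and Scott, 2010) makes each coefficient normal given a random scale. For a single coefficient, with the global scale absorbed into the local one, the hierarchy is
$$
\beta\mid\lambda\sim N(0,\lambda^2),\qquad \xi=\log\lambda\sim f(\xi)\,d\xi. \tag{1}
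$$
Schmidt and Makalic (2018) proposed designing such priors directly through $f$. A hyperbolic secant $f$ gives the horseshoe, and a Student-$t$ gives their log-$t$ prior.

One argument for these priors is Kullback–Leibler super-efficiency. Let $r_n$ be the expected divergence from the true density to the predictive density based on $n$ observations, when $\beta=0$. For one coefficient with a smooth positive prior density, $\sum_{n\le N}r_n$ grows like $\frac12\log N$. The bounds of Carvalho, Polson and Scott (2010) for the horseshoe, and of Bhadra et al. (2017) for the horseshoe+, subtract a multiple of $\log\log N$. Schmidt and Makalic showed that log-Laplace priors can reduce the constant $\frac12$, and that the log-$t$ prior reduces it below every positive number. Womack and Yang (2019) obtained the latter bound for a log-Cauchy-type prior, and Polson, Sokolov and Zantedeschi (2026) give a recent account of this literature.

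These results average over data sets. An analyst who updates a posterior as data accumulate sees only one. It is therefore useful to separate two properties at $\beta=0$:

- *Mean square super-efficiency:* $n\,\mathbb E|\hat\beta_n|^2\to0$.
- *Almost sure super-efficiency:* $\sqrt n\,\hat\beta_n\to0$ with probability one.

Hodges' estimator has both. The log-$t$ prior has the first (Proposition 3). We ask whether it, or any prior with a still sharper pole, has the second.

### 1.1 Our Contribution

We characterise the fixed priors on $\mathbb R^d$, with the origin in their support, that are almost surely super-efficient (Theorem 1). No symmetry, independence or smoothness is assumed. Every continuous prior fails, and so do some spike-and-slab priors with bounded cumulative risk.

We then measure the failure in one dimension. For every positive unimodal $f$, the posterior mean attains the iterated logarithm bound of least squares with the same constant (Theorem 2). Without unimodality no universal lower rate exists (Proposition 2).

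Finally, for a class of priors containing the log-$t$, we find the limiting laws of the errors over a window of sample sizes (Theorem 3). The probability of avoiding a false selection is asymptotically $e^{-\rho}$, where $\rho$ is the Kullback–Leibler risk accumulated in the window.

Throughout, the prior does not depend on $n$, and probabilities are computed under $\beta=0$ unless stated otherwise. Proofs are in the Appendix.

## 2 Prior Mass on the Logarithmic Scale

Put $S_n=y_1+\cdots+y_n$ and $X_n=S_n/\sqrt n$. For a prior $\pi$, define
$$
\ell_n(\beta)=e^{\beta\cdot S_n-n|\beta|^2/2},\qquad L_n=\int\ell_n\,d\pi,\qquad \delta_n=\sqrt n\,\hat\beta_n=\frac{\sqrt n}{L_n}\int\beta\,\ell_n\,d\pi .
$$
Then $r_n=\mathbb E\log(L_n/L_{n+1})$.

Suppose that the origin is in the support of $\pi$. For $k\in\mathbb Z$, let
$$
\mathcal S_k=\{2^{-k-1}<|\beta|\le2^{-k}\},\qquad p_k=\pi(\mathcal S_k),\qquad F_k=\pi(|\beta|\le2^{-k}),\qquad \eta_k=p_k/F_k .
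$$
The ratio $\eta_k$ is the hazard rate of the prior on the logarithmic scale. Our criterion uses the function
$$
H(p)=p\sqrt{\log(e/p)},\qquad H(0)=0 .
$$
On $[0,1]$ it is increasing, $H(p)/p$ is decreasing, and $H(pq)\le H(p)H(q)$. In particular, $H$ is subadditive.

For the hierarchy (1), the corresponding quantities are
$$
G(s)=\mathbb P(\xi\le-s),\qquad \chi(s)=f(-s)/G(s),\qquad s_n=\tfrac12\log n .
$$
Since $G(s)\to0$, the hazard $\chi$ is never integrable at infinity. The coefficient of shrinkage is $\kappa_n=1/(1+n\lambda^2)$, and
$$
\delta_n=\mathbb E[1-\kappa_n\mid\mathbf y]\,X_n. \tag{2}
$$
The usual thresholding rule selects the coefficient when $\mathbb E[1-\kappa_n\mid\mathbf y]>1/2$ (Carvalho, Polson and Scott, 2010; Tang et al., 2018).

## 3 Discussion and Theoretical Results

### 3.1 Almost Sure Super-efficiency

We first control the numerator of $\delta_n$.

**Proposition 1.** *If $\sum_{k\ge0}H(p_k)<\infty$, then $\sqrt n\int|\beta|\,\ell_n\,d\pi\to0$ almost surely.*

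An atom at the origin keeps the denominator $L_n$ away from zero. Both conditions turn out to be necessary.

**Theorem 1.** *Let $\pi$ be a probability distribution on $\mathbb R^d$ with the origin in its support. If*
$$
\pi(\{0\})>0\quad\text{and}\quad\sum_{k\ge0}p_k\sqrt{\log(e/p_k)}<\infty, \tag{3}
$$
*then $\sqrt n\,\hat\beta_n\to0$ almost surely. Otherwise $\limsup_n\sqrt n\,|\hat\beta_n|=\infty$ almost surely.*

The theorem covers continuous hierarchical priors on the whole coefficient vector, whatever fixed hyperpriors are placed on their global scales and shapes. By translation it applies at every point of the support. A posterior mean can therefore have error $O(n^{-1/2})$ almost surely at such a point only if the point is an atom.

The second part of (3) is a real restriction. Take $d=1$, put mass $1/2$ at zero, and use a slab whose density near zero is proportional to
$$
|\beta|^{-1}\{\log(1/|\beta|)\}^{-1}\{\log\log(1/|\beta|)\}^{-b},\qquad b>1 .
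$$
Since $L_n\ge1/2$, the sum $\sum_nr_n$ is finite for every $b$. However, $p_k\asymp k^{-1}(\log k)^{-b}$, so this prior is almost surely super-efficient if and only if $b>3/2$.

The divergence in Theorem 1 cannot be given a universal rate, even among normal scale mixtures.

**Proposition 2.** *Let $d=1$. For every positive sequence $g_n\to\infty$, there is an atomless normal scale mixture for which $\sqrt n\,\hat\beta_n/g_n\to0$ almost surely.*

### 3.2 A Law of the Iterated Logarithm

The construction in Proposition 2 leaves large gaps between the possible values of $\xi$. A unimodal $f$ has no such gaps, and then shrinkage gains nothing in the largest fluctuations.

**Theorem 2.** *Let $d=1$. In hierarchy (1), suppose that $f$ is positive and nondecreasing on some half-line $(-\infty,\xi_0]$. Then, almost surely,*
$$
\limsup_{n\to\infty}\frac{\sqrt n\,\hat\beta_n}{\sqrt{2\log\log n}}=1
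\qquad\text{and}\qquad
\limsup_{n\to\infty}\mathbb E[1-\kappa_n\mid\mathbf y]=1 .
$$

The thresholding rule therefore selects a zero coefficient infinitely often, however heavy the left tail of $f$ is.

The theorem applies to the horseshoe, horseshoe+, log-Laplace and log-$t$ priors. It also applies to the one-coefficient version of the adaptive hierarchy of Schmidt and Makalic. There $\xi=\log\tau+\psi Z$, with $Z$ Laplace or Student-$t$ and with independent half-Cauchy priors on $\psi$ and $\tau$, the latter truncated. The variable $\psi Z$ is symmetric and unimodal, and $\log\tau$ is log-concave, so their sum is unimodal (Ibragimov, 1956).

### 3.3 The Log-$t$ Prior

We now take $d=1$ and assume that
$$
\log f\text{ is Lipschitz on }\mathbb R,\qquad \chi(s)\to0\ \text{ as }s\to\infty. \tag{4}
$$
The log-$t$ prior with fixed $\alpha$, $\psi$ and $\tau$ satisfies (4), with $G(s)\sim Cs^{-\alpha}$. Write $V_n(x)$ for $L_n/G(s_n)$, viewed as a function of $X_n=x$.

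**Proposition 3.** *Under (4), $V_n(x)\to1$ for each $x$, and*
$$
\sup_x\big|\mathbb E[\kappa_n\mid X_n=x]-1/V_n(x)\big|\to0 .
$$
*Moreover, $n\,\mathbb E\hat\beta_n^2\to0$ and $\sum_{n\le N}r_n=-\log G(s_N)+O(1)$.*

The cumulative risk of the log-$t$ prior is thus $\alpha\log\log N+O(1)$. The proposition also shows that a false selection occurs, essentially, when the martingale $L_n$ rises to twice $G(s_n)$. This leads to limit laws that depend on the prior only through $G$.

**Theorem 3.** *Assume (4). Let $N<N'$ be integers with $N\to\infty$ and $\log\{G(s_N)/G(s_{N'})\}\to\rho\in(0,\infty)$. Then:*

1. $\sum_{N\le n<N'}r_n\to\rho$;
2. *for every $u\in(0,1)$,*
$$
\mathbb P\Big(\max_{N\le n\le N'}\mathbb E[1-\kappa_n\mid\mathbf y]\le u\Big)\to\exp\Big\{-\rho\,\frac{1-u}{u}\Big\};
$$
3. *$\sum_{N\le n<N'}\hat\beta_n^2$ converges in distribution to the inverse Gaussian law with mean $2\rho$ and shape $\rho^2$.*

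For the log-$t$ prior and $N'=\lfloor N^c\rfloor$, we have $\rho=\alpha\log c$. The probability of no false selection then tends to $c^{-\alpha}$, whatever the fixed values of $\psi$ and $\tau$. Schmidt and Makalic used $\alpha=7$ in their experiments. For that value, the probability of a false selection somewhere between $N$ and $N^2$ tends to $127/128$, although the probability at any single sample size tends to zero.

### 3.4 Comparison with Earlier Results

The closest pathwise work concerns $L_n$ itself. Robbins and Siegmund (1970) chose mixing densities, including the slab in Section 3.1, so that $L_n$ crosses a fixed level along an iterated logarithm boundary. Sato, Miyabe and Takemura (2018) related the concentration of a prior to such boundaries, and Orabona (2026) studied which priors minimise the expected crossing time in betting tests. Cornfield (1966) emphasised that a point mass on the null protects against sampling to a foregone conclusion. Hannan and Quinn (1979) showed that a penalty of order $\log\log n$ suffices for almost surely consistent selection.

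The posterior mean is a ratio, and for a continuous prior its denominator tends to zero. The integrable mixing density in the work of Robbins and Siegmund is consequently replaced by the non-integrable hazard. We know of no earlier form of criterion (3), or of Theorems 2 and 3.

Our proofs use the method of mixtures, a Borel–Cantelli lemma derived from Gebelein's inequality (see Beśka and Ciesielski, 2006), and the Brownian drawdown law of Taylor (1975) and Lehoczky (1977). These tools are not new.

## 4 Future Work

- Theorems 2 and 3 concern one coefficient. Their analogues for a zero coefficient that shares $\tau$ and $\psi$ with nonzero ones remain open.
- Priors whose global scale changes with $n$ are outside our results. It would be useful to know the least dependence on $n$ that restores almost sure super-efficiency.
- Theorem 3 gives no rate of convergence, and its accuracy at practical sample sizes is unknown.

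## Appendix: Proofs

The letters $c,C$ denote positive constants that may change from line to line. Let $I_j=\{n:4^j\le n<4^{j+1}\}$.

We use the following standard fact. If $\nu$ is a finite measure with $\nu(\{0\})=0$, then
$$
\int\ell_n\,d\nu\to0\quad\text{almost surely.} \tag{5}
$$
Indeed, this nonnegative martingale converges. The contribution of $|\beta|>\varepsilon$ vanishes because $S_n/n\to0$. By Fatou's lemma the limit has mean at most $\nu(|\beta|\le\varepsilon)$, for every $\varepsilon>0$.

**Lemma 1.** *If $A_j\in\sigma(S_n:n\in I_j)$ and $\sum_j\mathbb P(A_j)=\infty$, then almost surely infinitely many $A_j$ occur.*

*Proof.* Gebelein's inequality states that, for $a\le b$, square-integrable functions of $S_a$ and $S_b$ have correlation at most $\sqrt{a/b}$. With the Markov property, this gives
$$
\operatorname{Cov}(1_{A_i},1_{A_j})\le2^{i+1-j}\sqrt{\mathbb P(A_i)\mathbb P(A_j)},\qquad i<j .
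$$
Hence the variance of $\sum_{j\le J}1_{A_j}$ is at most five times its mean. Chebyshev's inequality shows that this increasing sequence tends to infinity almost surely. ∎

**Lemma 2.** *If $d=1$ and $1\le z\le2^j$, then $\mathbb P(\max_{n\in I_j}X_n\ge z)\ge cze^{-z^2/2}$.*

*Proof.* This is the classical second moment argument. Put $n_i=4^j+i\lceil4^j/z^2\rceil\in I_j$ for $0\le i\le z^2$, and let $Z$ count the indices with $X_{n_i}\ge z$. With $\bar\Phi$ the standard normal tail, $\mathbb EZ\ge z^2\bar\Phi(z)\ge cze^{-z^2/2}$.

For $i<i'$, the correlation $r$ of $X_{n_i}$ and $X_{n_{i'}}$ is at most $1-(i'-i)/(8z^2)$. Since $\bar\Phi(z)e^{z^2/2}$ is decreasing,
$$
\mathbb P(X_{n_i}+X_{n_{i'}}\ge2z)=\bar\Phi\big(z\sqrt{2/(1+r)}\big)\le\bar\Phi(z)e^{-(i'-i)/32}.
$$
Thus $\mathbb EZ^2\le C\,\mathbb EZ$, and $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c\,\mathbb EZ$. ∎

*Proof of Proposition 1.* For $k\ge0$ with $p_k>0$, put $w_k^2=128d\log(e/p_k)$ and
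$$
E_k=\{|S_n|\le2^{-k}n/8\ \text{ for all }n\ge4^kw_k^2\}.
$$
For a scalar Gaussian walk, the maximal inequality for $e^{aS_n-a^2n/2}$ gives
$$
\mathbb P(S_n\ge an\text{ for some }n\ge m)\le e^{-a^2m/2}.
$$
Applying this to each coordinate and sign, with $a=2^{-k}/(8\sqrt d)$, gives $\mathbb P(E_k^c)\le2dp_k$. So almost surely there is a $k_0$ such that $E_k$ holds for all such $k\ge k_0$.

Let $\beta\in\mathcal S_k$ with $k\ge k_0$. If $n<4^kw_k^2$, then $\sqrt n|\beta|\le w_k$. Otherwise $\ell_n(\beta)\le e^{-n|\beta|^2/4}$. The latter bound also holds for all $|\beta|>2^{-k_0}$ once $|S_n|/n\le2^{-k_0}/4$. For large $n$, therefore,
$$
\sqrt n\int|\beta|\ell_n\,d\pi\le\sum_{k\ge0}w_k\int_{\mathcal S_k}\ell_n\,d\pi+\int\sqrt n|\beta|e^{-n|\beta|^2/4}\,d\pi .
$$
The first term vanishes by (5), because $\sum_k w_kp_k<\infty$. The second vanishes by bounded convergence. ∎

*Proof of Proposition 2.* Choose increasing positive integers $N_i$ with $g_n\ge2^i$ for $n\ge N_i$, and set
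$$
\pi=\sum_{i\ge1}2^{-i}N(0,1/N_i).
$$
Let $q_{ik}$ be the mass that the $i$th normal gives to $\mathcal S_k$. Then $q_{ik}\le C2^{-|k-k_i|}$, where $k_i=\frac12\log_2N_i$. Hence
$$
\sum_kH(p_k)\le\sum_iH(2^{-i})\sum_kH(q_{ik})<\infty .
$$
For $N_i\le n<N_{i+1}$, component $i+1$ alone gives
$$
L_n\ge2^{-i-1}(1+n/N_{i+1})^{-1/2}\ge1/(3g_n).
$$
Proposition 1 now gives the result. ∎

*Proof of Proposition 3.* Write $\zeta=\xi+s_n$, $\kappa(\zeta)=1/(1+e^{2\zeta})$ and $\mu(\zeta)=f(\zeta-s_n)/G(s_n)$. Then
$$
V_n(x)=\int\kappa^{1/2}e^{(1-\kappa)x^2/2}\mu(\zeta)\,d\zeta,\qquad V_n(0)\le V_n(x)\le e^{x^2/2}V_n(0). \tag{6}
$$
The $\mu$-mass of $(-\infty,\zeta]$ is $G(s_n-\zeta)/G(s_n)$. By (4), this tends to one for each $\zeta$ and is at most $Ce^{\zeta/2}$ for $\zeta\ge0$. The function multiplying $\mu$ in (6) is bounded, tends to one at $-\infty$, and is $O(e^{-\zeta})$ at $+\infty$. It follows that $V_n(x)\to1$.

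Let $b$ be the Lipschitz constant of $\log f$ and write $\chi=\chi(s_n)$, so that $\chi e^{-b|\zeta|}\le\mu(\zeta)\le\chi e^{b|\zeta|}$. Put $R=1+|x|$. For large $n$ and all $x$,
$$
V_n(x)\ge\tfrac12,\qquad V_n(x)\ge c\chi R^{-1-b}e^{x^2/2}. \tag{7}
$$
The second bound comes from integrating over $[\log R,\log R+1]$. Next,
$$
V_n(x)\,\mathbb E[\kappa_n\mid x]-1=\int\big\{\kappa^{3/2}e^{(1-\kappa)x^2/2}-1_{\zeta\le0}\big\}\mu(\zeta)\,d\zeta .
$$
Fix $M\ge2$ and split the integral into three ranges.

- The range $\zeta\le-\log(MR)$ contributes at most $CM^{-2}$ in absolute value.
- The range $\zeta>M$ contributes at most $e^{-2M}V_n(x)$.
- The remaining range contributes at most $C_M\chi R^{b+1}e^{(1-\kappa(M))x^2/2}$ in absolute value.

After division by $V_n(x)$, the last term tends to zero uniformly in $x$. For large $|x|$ this follows from the second bound in (7). For bounded $x$ it follows from the first bound and $\chi\to0$. Letting $M\to\infty$ proves the uniform approximation.

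By (2) and dominated convergence, $\mathbb E\delta_n^2\to0$. By (6) and dominated convergence,
$$
\mathbb E\log L_n=\log G(s_n)+o(1), \tag{8}
$$
which gives the cumulative risk. None of these arguments requires $n$ to be an integer. ∎

*Proof of Theorem 1.* If (3) holds, use Proposition 1 and $L_n\ge\pi(\{0\})$.

Suppose that (3) fails. Then
$$
\sum_{k\ge0}H(\eta_k)=\infty. \tag{9}
$$
If there is no atom, this holds because $\prod_{k\ge0}(1-\eta_k)=0$ with every $\eta_k<1$, so that $\sum_k\eta_k=\infty$. If there is an atom, it holds because $\eta_k\ge p_k$.

Fix $B\ge1$ and let $A_j=\{\max_{n\in I_j}|\delta_n|>B\}$. By Lemma 1, it suffices to prove that $\sum_j\mathbb P(A_j)=\infty$. We assume that this sum is finite and derive a contradiction.

**Step 1: the hazards tend to zero.** With $h=\sqrt n\beta$, the function $K_n(x)=\log\int e^{h\cdot x-|h|^2/2}d\pi$ is convex, and $\delta_n=\nabla K_n(X_n)$. Our assumption implies $\mathbb P(|\delta_n|>B)\to0$.

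Fix $R>\sqrt d$. Since $X_n$ is standard normal, for large $n$ each of the $2d$ unit balls centred at $\pm Re_i$ contains a point $x$ with $|\nabla K_n(x)|\le B$. At these points convexity gives $K_n(x)-K_n(0)\le B(R+1)$. For every $h$, one of the points satisfies $h\cdot x\ge(R/\sqrt d-1)|h|$. Therefore, for a fixed integer $b>B\sqrt d$,
$$
\int_{|h|>b}e^{-|h|^2/2}d\pi\le2d\,e^{B(R+1)-(R/\sqrt d-1)b}\int e^{-|h|^2/2}d\pi .
$$
Since $R$ is arbitrary, the left side is $o(\pi(|h|\le b))$. Taking $n=4^{k+1}b^2$ gives $e^{-2b^2}p_k=o(F_{k+1})$, so $\eta_k\to0$. In particular, $F_l\le2F_{l+1}$ for all but finitely many $l\in\mathbb Z$, and
$$
F_{k-i}\le C2^iF_k\qquad(k,i\ge0). \tag{10}
$$

**Step 2: reduction to peaks.** Call $k\in\mathbb Z$ a *peak* if $\eta_k>0$ and
$$
\eta_l\le2^{|l-k|}\eta_k\quad\text{for all }l\in\mathbb Z. \tag{11}
$$
Given $k\ge0$ with $\eta_k>0$, let $k^*$ maximise $\eta_l2^{-|l-k|}$ over $l$. By the triangle inequality $k^*$ is a peak, and
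$$
H(\eta_k)\le H(2^{-|k-k^*|})H(\eta_{k^*}).
$$
Sum this over $k\ge0$. Negative peaks contribute a finite amount, so (9) remains true when restricted to nonnegative peaks. We may also discard the peaks with $\eta_k<k^{-2}$, and any finite number of others. Call the remaining set $\mathcal K$.

**Step 3: a rare event for each peak.** All limits in Steps 3 and 4 are as $k\to\infty$ in $\mathcal K$. Put
$$
\eta=\eta_k,\qquad z=z_k=\sqrt{2\log(1/\eta)},\qquad m=4^kz^2,\qquad T=400e(B+2),\qquad \Lambda=\frac{T}{\eta z}.
$$
Then $z\to\infty$ and $z^2\le4\log k$.

Let $\nu=\pi(\cdot\mid\mathcal S_k)$ and $M_n=\int\ell_n\,d\nu$, and let $\sigma$ be the first $n$ with $M_n\ge\Lambda$. Write $\mathbb P_\nu$ for the law of the data when $\beta\sim\nu$. Its density relative to $\mathbb P$ on the first $n$ observations is $M_n$. We claim that
$$
E=\{m/8\le\sigma\le40m,\ \ M_\sigma\le2\Lambda,\ \ |X_\sigma|\le7z\}
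$$
satisfies $\mathbb P_\nu(E)\to1$. Under $\mathbb P_\nu$ we have $\max_{n\le40m}|S_n-n\beta|=O_P(2^kz)$, and we check the requirements in turn.

- For $n\le m/8$, we have $\log M_n\le2^{-k}|S_n|\le z^2/8+O_P(z)$, whereas $\log\Lambda\sim z^2/2$. So $\sigma\ge m/8$ with probability tending to one.
- For $n=\lfloor40m\rfloor$,
$$
\mathbb P_\nu(M_n<\Lambda)\le\mathbb P_\nu(|S_n|<2^{-k}n/4)+\Lambda\,\mathbb P(|S_n|\ge2^{-k}n/4)\le o(1)+C\Lambda e^{-z^2}\to0 .
$$
- We have $M_n/M_{n-1}\le\exp(2^{-k}|y_n|)$ and $\max_{n\le40m}|y_n|=O_P(\sqrt k)$. This controls the overshoot.
- On $m/8\le\sigma\le40m$, we have $|X_\sigma|\le\sqrt{40}\,z+O_P(1)$.

Changing measure at $\sigma$ now gives, for large $k$,
$$
\mathbb P(E)=\mathbb E_\nu[1_E/M_\sigma]\ge\frac1{4\Lambda}\ge cH(\eta_k). \tag{12}
$$

**Step 4: the posterior mean is large on $E$.** Since $M_\sigma>1$, we have $X_\sigma\ne0$. Put $v=X_\sigma/|X_\sigma|$, $h=\sqrt\sigma\beta$ and $g=h\cdot v$. Then $\ell_\sigma=e^{g|X_\sigma|-|h|^2/2}$ and
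$$
L_\sigma(\delta_\sigma\cdot v-B)=\int(g-B)\ell_\sigma\,d\pi. \tag{13}
$$

The shell $\mathcal S_k$ contributes at least $p_k\Lambda=TF_k/z$ to $L_\sigma$. Its part with $g\le z/100$ contributes at most $p_ke^{0.07z^2}\le p_k\Lambda/2$. For large $k$, the positive part of the integral in (13) is therefore at least
$$
\Big(\frac z{100}-B\Big)\frac{TF_k}{2z}\ge\frac{TF_k}{400}=e(B+2)F_k .
$$

The negative part comes from $g\le B$. The region $|h|\le1/(7z)$ has prior mass at most $F_k$, and $\ell_\sigma\le e$ there. It contributes at most $e(B+1)F_k$.

In the rest of $\{g\le B\}$,
$$
(B-g)\ell_\sigma\le(B+1)e^{7Bz}e^{-|h|^2/4},\qquad|\beta|>2^{-k}/(45z^2).
$$
By (11), the shells $\mathcal S_l$ with $l\ge k$ that meet this region have total mass at most $90z^2\eta F_k$. By (10) and (11), the shell $\mathcal S_{k-i}$, $i\ge1$, has mass at most $C4^i\eta F_k$, and $|h|\ge2^{i-1}$ on it. The rest of the negative part is thus at most
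$$
Cz^2e^{7Bz}\eta F_k=Cz^2e^{7Bz-z^2/2}F_k=o(F_k).
$$
Hence (13) is positive for large $k$, and $|\delta_\sigma|>B$ on $E$.

**Step 5: summation.** The interval $[m/8,40m]$ meets at most six blocks $I_j$. By (12), for each large $k\in\mathcal K$ there is a $j(k)$ with
$$
\mathbb P(A_{j(k)})\ge cH(\eta_k),\qquad z_k^2/32\le4^{j(k)-k}\le40z_k^2 .
$$
Suppose $k$ and $k+i$, with $i>0$, have the same image. Then $z_k^2\ge4^iz_{k+i}^2/1280$, whereas (11) gives $z_k^2\le z_{k+i}^2+2i\log2$. Since $z_{k+i}\ge1$, these inequalities bound $i$ by an absolute constant. Each $j$ therefore has boundedly many preimages, and
$$
\sum_j\mathbb P(A_j)\ge c\sum_{k\in\mathcal K}H(\eta_k)=\infty .
$$
This is the required contradiction. ∎

*Proof of Theorem 2.* The upper bounds follow from (2) and the ordinary law of the iterated logarithm.

For the lower bounds, fix $M\ge1$ and suppose that $x=X_n\in[e^M,\log n]$, with $n$ large. The posterior density of $\zeta=\xi+s_n$ is proportional to
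$$
\kappa^{1/2}e^{-\kappa x^2/2}f(\zeta-s_n),\qquad\kappa=1/(1+e^{2\zeta}).
$$
Write $f_*=f(M-s_n)$. Monotonicity of $f$ gives three bounds on the integral of this expression.

- Over $[\log x,\log x+1]$, it is at least $cf_*/x$.
- Over $(-\log x,M]$, it is at most $2f_*(\log x)e^{-\kappa(M)x^2/2}$.
- Over $(-\infty,-\log x]$, it is at most $e^{(1-x^2)/2}G(s_n)\le e^{(1-x^2)/2}f_*/\chi(s_n)$.

Since $\kappa\le e^{-2M}$ for $\zeta>M$, we obtain, with an absolute constant $C$,
$$
\mathbb E[\kappa_n\mid\mathbf y]\le e^{-2M}+Cx(\log x)e^{-\kappa(M)x^2/2}+\frac{Cxe^{-x^2/2}}{\chi(s_n)}. \tag{14}
$$

Put $w_j=\min\{1/j,\ \min_{n\in I_j}\chi(s_n)\}$. We show that $\sum_jw_j=\infty$. For $-\xi_0\le s'\le s$, monotonicity gives $G(s')\le G(s)+(s-s')f(-s')$, and therefore
$$
1/\chi(s')\le1/\chi(s)+(s-s').
$$
Let $a_i=\int_{2^i}^{2^{i+1}}\chi(s)\,ds$ for large $i$, so that $\sum_ia_i=\infty$. Some point of $[2^i,2^{i+1}]$ has $\chi\ge2^{-i}a_i$. The last display then gives $\chi\ge2^{-i}\min(a_i,1)/3$ throughout $[2^{i-1},2^i]$.

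At least $c2^i$ blocks $I_j$ have all their $s_n$ in this interval, and for these $j\asymp2^i$. They contribute at least $c\min(a_i,1)$ to $\sum_jw_j$, which therefore diverges. It still diverges after we discard the terms with $w_j<j^{-2}$.

Fix $\varepsilon\in(0,1)$. For the remaining large $j$, define $z_j\ge1$ by $z_je^{-z_j^2/2}=\varepsilon w_j$. Then $2\log j\le z_j^2\le5\log j$. By Lemmas 1 and 2, almost surely there are infinitely many $j$ for which some $n\in I_j$ has $X_n\ge z_j$.

At these times $X_n\le\log n$ eventually, and $X_n^2\ge(2-o(1))\log\log n$. Inequality (14) gives $\mathbb E[\kappa_n\mid\mathbf y]\le e^{-2M}+C\varepsilon+o(1)$. Use (2), and let $M\to\infty$ and $\varepsilon\to0$ along sequences. ∎

*Proof of Theorem 3.* Part 1 follows from (8).

For the other parts, embed $S_n$ in a Brownian motion $S_t$. Define $L_t$, $\hat\beta_t$ and $V_t=L_t/G(s_t)$ for real $t$ by the same formulae. Then $dL_t=L_t\hat\beta_t\,dS_t$, and $L_t\to0$ as in (5). By the Dambis–Dubins–Schwarz theorem, for $t\ge N$,
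$$
\log(L_t/L_N)=Y(Q_t),\qquad Q_t=\int_N^t\hat\beta_s^2\,ds,
$$
where $Y$ is a Brownian motion with drift $-1/2$ started at zero. Let $\underline Y$ be its running minimum and $T_\rho$ its first passage time to $-\rho$.

Put $\gamma_t=\log\{G(s_N)/G(s_t)\}$, which is continuous and increasing. Then
$$
Y(Q_t)+\gamma_t=\log V_t-\log V_N .
$$
By (6) and Proposition 3, this quantity is at least $-o_P(1)$ uniformly over $t\ge N$. It is also $o_P(1)$ at any deterministic time $t\ge N$.

Choose $J+1$ times from $N$ to $N'$ at which $\gamma_t$ is equally spaced. The uniform lower bound, and the approximation at these times, give
$$
-o_P(1)\le\underline Y(Q_t)+\gamma_t\le\rho/J+o_P(1)
$$
uniformly on $[N,N']$. Since $J$ is arbitrary,
$$
\sup_{N\le t\le N'}\big|\log V_t-(Y-\underline Y)(Q_t)\big|=o_P(1),\qquad \mathbb P(T_{\rho-\varepsilon}\le Q_{N'}\le T_{\rho+\varepsilon})\to1 \tag{15}
$$
for every $\varepsilon\in(0,\rho)$. Thus $Q_{N'}$ converges in distribution to $T_\rho$, which is inverse Gaussian with mean $2\rho$ and shape $\rho^2$.

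The drawdown law states that, for $a>0$,
$$
\mathbb P\Big(\max_{q\le T_\rho}(Y-\underline Y)(q)<\log(1+a)\Big)=e^{-\rho/a}. \tag{16}
$$
To verify it, note that $e^{-\underline Y/a}\{1-(e^{Y-\underline Y}-1)/a\}$ is a local martingale started at one. Stop it at $T_\rho$ or when $Y-\underline Y$ reaches $\log(1+a)$, whichever comes first. The stopped process is bounded, and its final value is $e^{\rho/a}$ in the first case and zero in the second.

The right side of (16) is continuous in $\rho$ and $a$. Combining (15), (16) and Proposition 3, with $a=u/(1-u)$, proves part 2 in continuous time.

It remains to return to integer times. Conditioning on $\lambda$ shows that the $k$th absolute posterior moment of $\beta$ is at most $C_k\{(1+|X_t|)/\sqrt t\}^k$. Viewed as functions of $(t,S)$, with posterior moments on the right,
$$
\partial_S\log L=\hat\beta,\qquad\partial_t\log L=-\tfrac12\mathbb E\beta^2,\qquad\partial_S\hat\beta=\operatorname{Var}\beta,\qquad\partial_t\hat\beta=-\tfrac12\operatorname{Cov}(\beta,\beta^2).
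$$
Almost surely, for all large $n$ and $t\in[n,n+1]$, both $|X_t|$ and $|S_t-S_n|$ are at most $\log n$. Hence
$$
|\log L_t-\log L_n|\le Cn^{-1/2}\log^2n,\qquad|\hat\beta_t^2-\hat\beta_n^2|\le Cn^{-3/2}\log^4n .
$$
Also $G(s_t)/G(s_n)\to1$ uniformly on these intervals. The first bound transfers part 2 to integer times. The second is summable and gives part 3. ∎
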